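# Global convergence of a scaled modified BFGS framework with vanishing scaling floors or non-Lipschitz gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaled modified BFGS methods handle nonconvex problems by shifting and rescaling the secant vector. The convergence theorem of Ostovari and Amini for such a method has two restrictions. First, Andrei's scaling parameter must be kept above a fixed positive floor. Second, the gradient must be Lipschitz continuous around a bounded level set. We relax both for objective functions that are bounded below. If the gradient is Lipschitz continuous on the level set, which may be unbounded, then $\liminf\|g_k\|=0$ for every bounded sequence of positive floors, however fast it decays. If the floors are at most a fixed multiple of the spectral scaling, nonmonotone backtracking needs only a Hölder gradient with exponent above $1/2$, or a uniformly continuous gradient with a one-sided Lipschitz bound. With such floors and the nonmonotone Wolfe search, uniform continuity of the gradient is enough, the floor may be zero, and the geometric mean of the gradient norms tends to zero. The main tool is a potential that bounds the angle of every search direction. A quadratic example shows that our general lower bound on the scaling cannot be reduced by a squared logarithmic factor.

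**Keywords:** Unconstrained optimization, modified BFGS method, adaptive scaling, nonmonotone line search, global convergence.

**AMS Subject Classification 2020:** 90C53, 90C30.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

for a continuously differentiable, possibly nonconvex function $f$ with gradient $g$. Write $f_k=f(x_k)$ and $g_k=g(x_k)$. A quasi-Newton method solves $B_kd_k=-g_k$ and moves to $x_{k+1}=x_k+\alpha_kd_k$. With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, methods of BFGS type then set

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{z_kz_k^T}{s_k^Tz_k}.\tag{2}$$

The classical choice is $z_k=y_k$. Any $z_k$ with $s_k^Tz_k>0$ preserves positive definiteness [12].

The steplength will satisfy the nonmonotone condition of Zhang and Hager [17],

$$f(x_k+\alpha_kd_k)\le C_k+\sigma\alpha_kg_k^Td_k,\tag{3}$$

where $C_0=f_0$, $Q_0=1$, $0\le\eta_k\le\eta_{\max}<1$, and

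$$Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=(\eta_kQ_kC_k+f_{k+1})/Q_{k+1}.\tag{4}$$

Either $\alpha_k$ is found by backtracking, or it must also satisfy the Wolfe curvature condition

$$g_{k+1}^Td_k\ge\sigma_1g_k^Td_k,\qquad 0<\sigma<\sigma_1<1.\tag{5}$$

Powell [14] proved that the classical method with Wolfe steps converges on smooth convex functions with bounded level sets. Ding et al. [8] recently obtained complexity bounds for convex functions with Lipschitz gradient. Without convexity the method can fail, as shown by Dai [6], Mascarenhas [11] and Diao [7].

Li and Fukushima [9] restored convergence by adding a multiple of $s_k$ to $y_k$, and nonmonotone versions followed in [16, 1]. Ostovari and Amini [13] multiplied the shifted vector by Andrei's adaptive parameter [2], truncated below at a constant $\tau>0$. They proved $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz continuous around it. Their argument rests on the Byrd–Nocedal conditions [3],

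$$s_k^Tz_k\ge m_1\|s_k\|^2,\qquad \|z_k\|^2\le M_1s_k^Tz_k.\tag{6}$$

The floor is used for the first inequality and the Lipschitz constant for the second.

Weaker smoothness has been treated by controlling the matrices in other ways. Curtis, Robinson and Zhou [5] enforce (6) with fixed constants in a framework for nonsmooth problems. Mannel [10] proves $\|g_k\|\to0$ for uniformly continuous gradients, using a limited-memory method that reselects its stored pairs at each iteration. His matrix bounds depend on the memory size and do not cover the accumulated update (2).

This paper analyzes the full-memory method without the first inequality in (6). For $f$ bounded below, we prove the following.

- If $g$ is Lipschitz continuous on the level set, the constant $\tau$ can be replaced by any bounded sequence of positive floors. The number of iterations needed to reach a tolerance is bounded independently of how small the floors are.
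- If the floors are at most a fixed multiple of the spectral scaling, backtracking converges under condition (13) below. This covers Hölder gradients with exponent above $1/2$ and uniformly continuous gradients with a one-sided Lipschitz bound.
- With such floors and the Wolfe search, the method converges whenever $g$ is uniformly continuous on the level set. This includes every $C^1$ function with a bounded level set. Moreover, the geometric mean of the gradient norms tends to zero. Backtracking gives the same conclusion with an enlarged shift and a spectral scaling.

Section 2 describes the algorithm and Section 3 proves these results. Section 4 gives examples, including one on the sharpness of the scaling condition. Section 5 concludes.

## 2 Motivation and algorithm

The framework combines a shift and a scaling: it uses (2) with $z_k=\gamma_k^*y_k^*$. The shift is that of Li and Fukushima,

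$$y_k^*=y_k+t_ks_k,\qquad t_k\ge t_k^*:=\bar C\|g_k\|^\mu+\max\Big\{-\frac{s_k^Ty_k}{\|s_k\|^2},0\Big\},\tag{7}$$

with $\bar C,\mu>0$. It gives

$$s_k^Ty_k^*\ge\bar C\|g_k\|^\mu\|s_k\|^2+\max\{s_k^Ty_k,0\},\tag{8}$$

with equality for the usual choice $t_k=t_k^*$. The vectors $y_k^*$ and $y_k$ have the same component orthogonal to $s_k$, so

$$\|y_k^*\|^2\le\|y_k\|^2+\frac{(s_k^Ty_k^*)^2}{\|s_k\|^2}.\tag{9}$$

Two scalings will be used:

$$\gamma_k=\min\Big\{\frac{s_k^Ty_k}{\|y_k\|^2+|s_k^Tg_{k+1}|},1\Big\},\qquad \hat\gamma_k=\frac{s_k^Ty_k^*}{\|y_k^*\|^2}.\tag{10}$$

The first is Andrei's parameter in the form implemented in [2, 13]. Its denominator is positive for every descent step. The second is the spectral scaling of Cheng and Li [4], computed from $y_k^*$. Since $\gamma_k$ can be nonpositive under backtracking, one sets

$$\gamma_k^*=\max\{\gamma_k,\tau_k\}.\tag{11}$$

Ostovari and Amini take $\tau_k\equiv\tau$ so that the last term of (2) cannot fade out. We shall see that convergence needs much less. Let

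$$p_k=-g_k^Ts_k>0.$$

Apart from positivity, the only lower bound in our main theorem is

$$\gamma_k^*\ge c_1\min\{\gamma_k,p_k\}\quad\text{for all }k,\tag{12}$$

with a constant $c_1>0$.

**Remark 1.** Rule (11) satisfies (12) with $c_1=1$ for any floors. When $s_k^Ty_k\le0$, condition (12) imposes nothing. Also, $\sum p_k<\infty$ by Lemma 1 below, so (12) allows summable scalings.

**Remark 2.** The last term of (2) has norm $\gamma_k^*/\hat\gamma_k$. For non-Lipschitz gradients, $\hat\gamma_k$ can be very small, and a constant floor then makes this term very large. This is why our results for such gradients use small floors.

**Algorithm 1: Scaled modified BFGS framework**

- **Input.** A point $x_0$, a symmetric positive definite matrix $B_0$, and constants $0<\sigma<\sigma_1<1$, $\rho\in(0,1)$, $\eta_{\max}\in[0,1)$, $\bar C>0$, $\mu>0$.
- **Step 0.** Put $k=0$, $C_0=f_0$, $Q_0=1$.
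- **Step 1.** If $g_k=0$, stop.
- **Step 2.** Put $d_k=-B_k^{-1}g_k$.
- **Step 3.** *Backtracking:* let $\alpha_k$ be the largest of $1,\rho,\rho^2,\dots$ satisfying (3). *Wolfe search:* let $\alpha_k>0$ be any number satisfying (3) and (5).
- **Step 4.** Put $x_{k+1}=x_k+\alpha_kd_k$.
- **Step 5.** Choose $t_k\ge t_k^*$ and $\gamma_k^*>0$, and apply (2) with $z_k=\gamma_k^*y_k^*$.
- **Step 6.** Apply (4), increase $k$ by one, and return to Step 1.

The method of [13] is the case of backtracking, $t_k=t_k^*$, and rule (11) with a constant floor.

## 3 Convergence analysis

Let $\mathcal L=\{x:f(x)\le f_0\}$. Throughout this section, $f\in C^1(\mathbb R^n)$ satisfies:

(i) $f_{\inf}:=\inf f>-\infty$.

(ii) $g$ is uniformly continuous on $\mathcal L$.

Both hold automatically if $\mathcal L$ is bounded. For $\ell>0$, define

$$w(\ell)=\sup\|g(x)-g(x')\|,\qquad w_+(\ell)=\sup\max\Big\{0,\frac{(g(x)-g(x'))^T(x-x')}{\|x-x'\|}\Big\},$$

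where the suprema run over $x,x'\in\mathcal L$ with $0<\|x-x'\|\le\ell$. These functions are nondecreasing, $w_+\le w$, and $w(\ell)\to0$ as $\ell\to0$. Consider the condition

$$w(\ell)\,w_+(\ell)=o(\ell)\quad\text{as }\ell\to0.\tag{13}$$

It holds if $g$ is Hölder continuous on $\mathcal L$ with exponent above $1/2$. It also holds under the one-sided Lipschitz bound $w_+(\ell)\le L\ell$, however slowly $w$ tends to zero.

We treat three settings, in which $c_2$ and $\delta$ are positive constants and the conditions hold for all $k$:

**(a)** $g$ is $L$-Lipschitz on $\mathcal L$, $t_k=t_k^*$, and $\gamma_k^*\le c_2$.

**(b)** Condition (13) holds, and $\gamma_k^*\le c_2\hat\gamma_k$.

**(c)** $s_k^Ty_k^*\ge\delta p_k$, and $\gamma_k^*\le c_2\hat\gamma_k$.

Condition (13) also holds in setting (a). Setting (c) asks for no smoothness beyond (ii).

We use the notation

$$a_k=-g_k^Td_k,\qquad q_k=\frac{\|g_k\|^2}{a_k},\qquad \xi_k=\frac{p_k}{\|s_k\|},\qquad r_k=\frac{s_k^Ty_k}{p_k},$$

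$$\vartheta_k=\frac{\gamma_k^*}{\hat\gamma_k},\qquad b_k=\frac{\gamma_k^*s_k^Ty_k^*}{p_k^2},\qquad \nu_k=\xi_k+\frac{p_k\|y_k\|}{s_k^Ty_k^*}.$$

Thus $p_k=\alpha_ka_k$ and $s_k^TB_ks_k=p_k^2/a_k$. The slope $\xi_k=a_k/\|d_k\|$ equals $\|g_k\|$ times the cosine of the angle between $d_k$ and $-g_k$. The standard trace and determinant formulas for (2), see [3, 12], become

$$\operatorname{tr}B_{k+1}=\operatorname{tr}B_k-q_k+\vartheta_k,\qquad \det B_{k+1}=a_kb_k\det B_k.\tag{14}$$

Lemmas 1 and 2 collect what the line search provides. Lemmas 3 and 4 estimate the shifted and scaled pairs. Lemma 5 introduces the potential on which the main theorem rests. Constants may depend on $f$, the input of the algorithm, and $c_1,c_2,\delta$, but not on the choices made during a run.

**Lemma 1.** *Algorithm 1 is well defined, $B_k$ is positive definite, and $f_k\le C_k\le f_0$. Moreover,*

$$\sum_kp_k\le P:=\frac{f_0-f_{\inf}}{\sigma(1-\eta_{\max})}.\tag{15}$$

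*Proof.* We follow [17]. Suppose that $B_k$ is positive definite, $f_k\le C_k\le f_0$, and $g_k\ne0$. Then $d_k$ is a descent direction, so all small steps satisfy (3). Steps satisfying the monotone Wolfe conditions exist by (i) and [12, Lemma 3.1], and they satisfy (3) and (5). By (8), $B_{k+1}$ is positive definite.

From (4) we have $1\le Q_{k+1}\le1/(1-\eta_{\max})$ and $C_{k+1}=C_k-(C_k-f_{k+1})/Q_{k+1}$. Since $C_k-f_{k+1}\ge\sigma p_k$,

$$f_{k+1}\le C_{k+1}\le C_k-\sigma(1-\eta_{\max})p_k.$$

Induction and summation finish the proof. $\square$

**Lemma 2.** *The number $G=\sup_{\mathcal L}\|g\|$ is finite. With $K=1/(1-\sigma_1)$,*

$$\xi_k\le Kw_+(\|s_k\|/\rho)\quad\text{whenever }\alpha_k\ne1.\tag{16}$$

*Proof.* Take $x\in\mathcal L$ and a unit vector $u$ with $\xi:=-g(x)^Tu>0$. By (i), there is a smallest $\ell>0$ with $g(x+\ell u)^Tu=-\sigma\xi$. For $0\le\ell'\le\ell$ we have $f(x+\ell'u)\le f(x)-\sigma\xi\ell'$. Hence $x+\ell u\in\mathcal L$, and

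$$(1-\sigma)\xi\le w_+(\ell),\qquad \sigma\xi\ell\le f_0-f_{\inf}.\tag{17}$$

Fix $\ell_0>0$ with $w(\ell_0)\le1$ and take $u=-g(x)/\|g(x)\|$. If $\ell\le\ell_0$, then $\|g(x)\|\le1/(1-\sigma)$. Otherwise $\|g(x)\|\le(f_0-f_{\inf})/(\sigma\ell_0)$. Thus $G<\infty$.

Now take $x=x_k$ and $u=d_k/\|d_k\|$. Every step of length at most $\ell$ satisfies (3), because $f_k\le C_k$. If backtracking returns $\alpha_k<1$, the step of length $\|s_k\|/\rho$ was rejected. So $\ell<\|s_k\|/\rho$, and (17) gives (16). For a Wolfe step, (5) gives $(1-\sigma_1)\xi_k\le s_k^Ty_k/\|s_k\|\le w_+(\|s_k\|)$, which also implies (16). $\square$

In particular, $\xi_k\le\|g_k\|\le G$, $\|y_k\|\le2G$, and $w\le2G$.

**Lemma 3.** *For every $k$,*

$$\vartheta_k\le\nu_k^2b_k.\tag{18}$$

*In each of the settings (a)–(c), there is a nondecreasing function $E:(0,P]\to(0,\infty)$, with $E(p)\to0$ as $p\to0$, such that*

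$$\|g_k\|^\mu\nu_k\le E(p_k)\quad\text{whenever }\alpha_k\ne1.\tag{19}$$

*Proof.* We have $\vartheta_k/b_k=(p_k\|y_k^*\|/s_k^Ty_k^*)^2$, so (18) follows from (9).

Let $\alpha_k\ne1$ and $\ell=p_k^{1/3}$. If $\|s_k\|\ge\ell$, then (8) gives

$$\|g_k\|^\mu\nu_k\le G^\mu p_k^{2/3}+2Gp_k^{1/3}/\bar C.$$

If $\|s_k\|<\ell$, then $\xi_k\le Kw(\ell/\rho)$ by (16). In setting (c), the second term of $\nu_k$ is at most $w(\ell)/\delta$. In settings (a) and (b), (8) and (16) give

$$\|g_k\|^\mu\frac{p_k\|y_k\|}{s_k^Ty_k^*}\le\frac{\xi_kw(\|s_k\|)}{\bar C\|s_k\|}\le\frac{K}{\bar C\rho}\sup_{0<u\le\ell/\rho}\frac{w(u)w_+(u)}{u}.$$

By (13) and $w\le2G$, this supremum is finite and tends to zero with $\ell$. The resulting bounds on $\|g_k\|^\mu\nu_k$ for long and short steps are nondecreasing functions of $p_k$ that tend to zero with $p_k$. Take $E$ to be their sum. $\square$

**Lemma 4.** *In each of the settings (a)–(c), there is a constant $M_0$ such that $\vartheta_k\le M_0\|g_k\|^{-\mu}$ for all $k$. If (12) also holds, then for every $\zeta>0$ there is $m>0$ such that*

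$$b_k\ge mr_k$$

*whenever $\|g_k\|\ge\zeta$ and at least one of $\alpha_k\ne1$ and $r_k\ge1/2$ holds.*

*Proof.* In settings (b) and (c), take $M_0=c_2G^\mu$. In setting (a), (9) and equality in (8) give

$$\vartheta_k\le c_2\Big(\frac{L^2}{\bar C\|g_k\|^\mu}+\bar CG^\mu+L\Big),$$

which proves the first claim because $\|g_k\|\le G$.

For the second claim we may assume $r_k>0$. By (10) and (12),

$$\frac{c_1}{\gamma_k^*}\le\max\Big\{\frac1{p_k},\,1,\,\frac{\|y_k\|^2+|s_k^Tg_{k+1}|}{s_k^Ty_k}\Big\}.$$

Multiply by $p_ks_k^Ty_k/s_k^Ty_k^*$. Using $s_k^Ty_k\le s_k^Ty_k^*$ and $|s_k^Tg_{k+1}|\le s_k^Ty_k+p_k$, we obtain

$$\frac{c_1r_k}{b_k}\le1+P+\frac{p_k^2}{s_k^Ty_k^*}+\frac{p_k\|y_k\|^2}{s_k^Ty_k^*}.$$

The third term is at most $G^2/(\bar C\zeta^\mu)$ by (8). If $\alpha_k\ne1$, the last term is at most $2GE(P)\zeta^{-\mu}$ by (19). If $r_k\ge1/2$, it is at most $8G^2$. $\square$

Let $\psi(B)=\operatorname{tr}B-\ln\det B-n$ be the Byrd–Nocedal function [3], normalized to be nonnegative on positive definite matrices. It becomes arbitrarily large after an update with a tiny scaling. We compensate for this by adding terms that depend on the current gradient.

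**Lemma 5.** *For $\lambda>0$ and $g_k\ne0$, define*

$$\Phi_k=\psi(\lambda B_k)+1-\frac\lambda2q_k+\ln\frac\lambda{a_k}.$$

*Then*

$$\Phi_k\ge\frac\lambda2q_k-2\ln\xi_k.\tag{20}$$

*If also $g_{k+1}\ne0$, then*

$$\Phi_{k+1}-\Phi_k\le\lambda\vartheta_k-\frac\lambda2q_k-\ln X_k,\qquad X_k:=(1-r_k)^2+\frac\lambda2\|g_{k+1}\|^2b_k.\tag{21}$$

*Proof.* The matrix

$$A=\lambda\Big(B_k-\frac{g_kg_k^T}{a_k}\Big)+\frac{d_kd_k^T}{\|d_k\|^2}$$

is the BFGS update of $\lambda B_k$ with the pair $(d_k,d_k)$. It is therefore positive definite, and

$$\operatorname{tr}A=\operatorname{tr}(\lambda B_k)-\lambda q_k+1,\qquad \frac{\det A}{\det(\lambda B_k)}=\frac{\|d_k\|^2}{\lambda a_k}=\frac{a_k}{\lambda\xi_k^2}.$$

Hence $0\le\psi(A)=\Phi_k-\frac\lambda2q_k+2\ln\xi_k$, which is (20).

By (14),

$$\Phi_{k+1}-\Phi_k=\lambda\vartheta_k-\frac\lambda2q_k-\Big[\frac\lambda2q_{k+1}+\ln(a_{k+1}b_k)\Big].$$

Since $u\ge\ln(1+u)$ for $u\ge0$, the bracket is at least

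$$\ln\Big(a_{k+1}b_k+\frac\lambda2\|g_{k+1}\|^2b_k\Big).$$

The secant equation gives $s_k^TB_{k+1}s_k=b_kp_k^2$. By the Cauchy–Schwarz inequality,

$$(1-r_k)^2p_k^2=(s_k^Tg_{k+1})^2\le(s_k^TB_{k+1}s_k)(g_{k+1}^TB_{k+1}^{-1}g_{k+1})=b_kp_k^2a_{k+1}.$$

Thus $a_{k+1}b_k\ge(1-r_k)^2$, and (21) follows. $\square$

The term $(1-r_k)^2$ in (21) does not involve the scaling. It controls the steps with little or no positive curvature, where (12) gives no useful bound.

**Theorem 1.** *Suppose that (i), (ii) and (12) hold, together with one of (a), (b), (c). For every $\zeta>0$ there is a number $N(\zeta)$ such that every such run of Algorithm 1 has $\|g_k\|<\zeta$ for some $k\le N(\zeta)$. This number depends only on $\zeta$, $f$, the input of the algorithm, and $c_1,c_2,\delta$. In particular, either the algorithm stops at a stationary point, or*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* Suppose that $\|g_k\|\ge\zeta$ for $0\le k\le N$. We bound $N$. Take $m$ from Lemma 4 and put

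$$M=M_0\zeta^{-\mu},\qquad \lambda=\frac8{m\zeta^2},\qquad D=\lambda M+\ln4.$$

*Step 1: the potential has bounded increases.* Let $k<N$. If $\alpha_k\ne1$ or $r_k\ge1/2$, Lemma 4 gives

$$X_k\ge1-2r_k+\frac{4b_k}m\ge1+\frac{2b_k}m.\tag{22}$$

Otherwise $r_k<1/2$, and $X_k\ge1/4$. In all cases, (21) yields

$$\Phi_{k+1}-\Phi_k\le D-\frac\lambda2q_k.\tag{23}$$

*Step 2: the potential does not increase when $p_k$ is small.* Choose $\epsilon>0$ and then $p_*\in(0,P]$ such that

$$1+\frac{2M}{m\epsilon^2}\ge e^{\lambda M},\qquad E(p_*)\le\epsilon\zeta^\mu,\qquad \frac{\lambda\zeta^2}{2p_*}\ge D.$$

Let $k<N$ and $p_k\le p_*$. If $\alpha_k=1$, then $a_k=p_k$ and $q_k\ge\zeta^2/p_*$. So (23) gives $\Phi_{k+1}\le\Phi_k$.

If $\alpha_k\ne1$, Lemma 3 gives $\nu_k\le\epsilon$ and $b_k\ge\vartheta_k/\epsilon^2$. By (22),

$$X_k\ge1+\frac{2\vartheta_k}{m\epsilon^2}\ge e^{\lambda\vartheta_k}.$$

The last inequality holds at $\vartheta_k=0$ and $\vartheta_k=M$, and hence on $[0,M]$ by convexity. Now (21) again gives $\Phi_{k+1}\le\Phi_k$.

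*Step 3: every step has $p_k$ bounded away from zero.* By (15), at most $P/p_*$ indices have $p_k>p_*$. Therefore

$$\Phi_k\le\bar\Phi:=\Phi_0+DP/p_*\qquad(0\le k\le N).$$

By (20) and $\xi_k\le G$, all these indices satisfy

$$\xi_k\ge\xi_*:=e^{-\bar\Phi/2},\qquad 0<q_k\le\bar q:=\frac2\lambda(\bar\Phi+2\ln G).$$

If $\alpha_k=1$, then $p_k=\|g_k\|^2/q_k\ge\zeta^2/\bar q$. For the other steps, fix $\ell_*>0$ with $Kw(\ell_*)<\xi_*$. Then (16) forces $\|s_k\|>\rho\ell_*$, so $p_k\ge\rho\ell_*\xi_*$. By (15),

$$(N+1)\min\{\zeta^2/\bar q,\ \rho\ell_*\xi_*\}\le P.$$

This is the required bound. If the algorithm never stops, then all $g_k$ are nonzero and $\inf_k\|g_k\|=0$, so the lower limit is zero. $\square$

Theorem 1 contains [13, Theorem 1]. Indeed, any scaling with $\tau\le\gamma_k^*\le\max\{1,\tau\}$ satisfies (12) with $c_1=\tau/P$, and the hypotheses of [13] then imply (i), (ii) and (a).

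A different lower bound on the scaling gives a stronger conclusion. The proof adapts Powell's trace–determinant argument [14]; see also [8].

**Theorem 2.** *Suppose that (i) and (ii) hold, that Algorithm 1 does not stop, and that*

$$\gamma_k^*\ge c_1\min\Big\{\hat\gamma_k,\ \frac{p_k}{\|y_k\|^2+p_k}\Big\}\quad\text{for all }k.\tag{24}$$

*In settings (b) and (c),*

$$\Gamma_N:=\Big(\prod_{k<N}\|g_k\|\Big)^{1/N}\to0.\tag{25}$$

*In setting (a),*

$$W_N:=\frac1N\sum_{k<N}\|g_k\|^{-\mu}\to\infty.\tag{26}$$

*Proof.* The letter $c$ denotes constants independent of $k$ and $N$. By (24), (18) and (8),

$$\frac{c_1}{b_k}\le\max\Big\{\frac{\vartheta_k}{b_k},\ \frac{p_k(\|y_k\|^2+p_k)}{s_k^Ty_k^*}\Big\}\le\nu_k^2+2G\nu_k+\frac{\nu_k^2}{\bar C\|g_k\|^\mu}.$$

With $\bar\nu_k=\|g_k\|^\mu\nu_k$, this gives $\|g_k\|^{3\mu}/b_k\le c(\bar\nu_k+\bar\nu_k^2)$.

If $\alpha_k\ne1$, the right side is at most $cE(p_k)$. If $\alpha_k=1$, then $p_k/\|s_k\|^2=\xi_k^2/a_k\le q_k$, so (8) gives $\bar\nu_k\le c(1+q_k)$. In that case also $\|g_k\|^2=q_kp_k$. Thus in both cases

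$$\frac{\|g_k\|^{3\mu+2}}{b_k}\le c(1+q_k)^3e_k,\qquad e_k:=p_k+E(p_k)\to0.$$

By (14), $\|g_k\|^2b_k=q_k\det B_{k+1}/\det B_k$. Multiplying the two relations gives

$$\|g_k\|^{3\mu+4}\le c(1+q_k)^4e_k\frac{\det B_{k+1}}{\det B_k}.\tag{27}$$

Put $T_N=1+\frac1N(\operatorname{tr}B_0+\sum_{k<N}\vartheta_k)$. The trace formula gives

$$\frac1N\sum_{k<N}(1+q_k)\le T_N,\qquad \det B_N\le(NT_N)^n.$$

Multiply (27) over $k<N$ and take $N$th roots. For $N\ge n$, the arithmetic–geometric mean inequality yields

$$\Gamma_N^{3\mu+4}\le c\,T_N^5\,\bar e_N,\qquad \bar e_N:=\frac1N\sum_{k<N}e_k\to0.$$

In settings (b) and (c), $T_N$ is bounded, which proves (25).

In setting (a), Lemma 4 and $W_N\ge G^{-\mu}$ give $T_N\le cW_N$. Since $\Gamma_N\ge W_N^{-1/\mu}$, we get $1\le cW_N^{8+4/\mu}\bar e_N$, which proves (26). $\square$

Both (25) and (26) are strictly stronger than $\liminf\|g_k\|=0$. For example, the sequence equal to $1/j$ at $k=2^j$, $j\ge1$, and to $1$ elsewhere satisfies neither. We now apply the theorems to explicit rules.

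**Corollary 1.** *Assume (i) and (ii), and fix $\tau,\delta>0$. In parts 1–3, let $t_k=t_k^*$ and use rule (11). Statements (25) and (26) refer to runs that do not stop.*

1. *If $g$ is Lipschitz continuous on $\mathcal L$, Theorem 1 applies with either line search to all floors $0<\tau_k\le\tau$, with one bound $N(\zeta)$ for all of them. For a constant floor, (26) also holds.*
2. *If (13) holds, Theorem 1 applies with either line search to all floors $0<\tau_k\le\tau\hat\gamma_k$. For $\tau_k=\tau\min\{1,\hat\gamma_k\}$, (25) also holds.*
3. *With the Wolfe search and any floors $0\le\tau_k\le\tau\hat\gamma_k$, Theorem 1 applies and (25) holds.*
4. *With backtracking, $t_k=t_k^*+\delta p_k/\|s_k\|^2$ and $\gamma_k^*=\min\{1,\hat\gamma_k\}$, Theorem 1 applies and (25) holds.*

*Proof.* Rule (11) satisfies (12) with $c_1=1$. Part 1 is setting (a) with $c_2=\max\{1,\tau\}$, and a constant floor satisfies (24).

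For parts 2 and 3, suppose that $s_k^Ty_k>0$. By (9), equality in (8), and the Cauchy–Schwarz inequality,

$$\frac1{\hat\gamma_k}\le\frac{\|y_k\|^2}{s_k^Ty_k}+\frac{s_k^Ty_k}{\|s_k\|^2}+\bar CG^\mu\le\frac{2\|y_k\|^2}{s_k^Ty_k}+\bar CG^\mu.$$

Hence $\gamma_k\le(2+\bar CG^\mu)\hat\gamma_k$. This is also true when $s_k^Ty_k\le0$. So $\gamma_k^*\le c_2\hat\gamma_k$ with $c_2=\max\{\tau,2+\bar CG^\mu\}$. Part 2 is therefore setting (b), and the particular floor stated there satisfies (24).

In part 3, (5) gives $r_k\ge\delta_0:=1-\sigma_1$. Thus $\gamma_k>0$, and setting (c) holds with constant $\delta_0$. Also $|s_k^Tg_{k+1}|=|1-r_k|p_k$ and $\max\{1,|1-r_k|\}\le r_k/\delta_0$. Therefore $\gamma_k\ge\delta_0p_k/(\|y_k\|^2+p_k)$, which gives (24).

In part 4, setting (c) and (24) are immediate. By (9),

$$\frac{p_k}{\hat\gamma_k}\le\frac{p_k\|y_k\|^2}{s_k^Ty_k^*}+\frac{p_ks_k^Ty_k^*}{\|s_k\|^2}\le\frac{4G^2}\delta+\bar CG^\mu P+(2+\delta)G^2.$$

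Together with $p_k\le P$, this gives (12). $\square$

The extra shift in part 4 is in the spirit of Powell's damping [15]. Part 3 with $\tau_k=0$ is the unsafeguarded update [13, Eq. (21)], which Ostovari and Amini set aside because its scaling may tend to zero.

## 4 Examples

This section gives analytical examples; no numerical experiments are reported. The first two concern objectives outside the Lipschitz theory.

**Example 1.** Let $f(x)=F(x)+\sum_i|x_i|^\theta$, where $F\in C^2$ is bounded below and $1<\theta<2$. The level set is bounded, and $g$ is Hölder continuous on it with exponent $\theta-1$. Part 2 of Corollary 1 applies for $\theta>3/2$. Parts 3 and 4 apply for all $\theta\in(1,2)$.

**Example 2.** Let $f=F-H$ have a bounded level set, where $F\in C^2$ and $H\in C^1$ is convex. Monotonicity of $\nabla H$ gives $w_+(\ell)=O(\ell)$, so parts 2–4 apply. An instance is

$$f(x)=\|x\|^2-\sum_i\int_0^{|x_i|}\frac{du}{\ln(e+1/u)}.$$

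Near a point with a zero coordinate, its gradient is not Hölder continuous with any exponent.

We next examine (12). For Lipschitz gradients, Theorem 1 allows the scaling $\gamma_k^*=p_k$. The following result shows that $\gamma_k^*=p_k/\ln^2(e+1/p_k)$ can fail on a strongly convex quadratic. Its condition on $\rho$ and $\sigma$ holds for the values $0.8$ and $10^{-4}$ used in [13].

**Proposition 1.** *Let $f(x)=\frac12\|x\|^2$ on $\mathbb R^2$. Use backtracking with $\eta_k=0$, $t_k=t_k^*$, and $\kappa:=2\rho(1-\sigma)-1>0$. Let $\phi:(0,\infty)\to(0,\infty)$ be nondecreasing with $\int_0^1\phi(u)\,du/u<\infty$. Then there are $x_0$ and $B_0$ such that every run with $0<\gamma_k^*\le p_k\phi(p_k)$ converges to a nonstationary point.*

*Proof.* Note that $\sigma<1/2$. For a small $\epsilon>0$, take $x_0=(\epsilon,\sqrt{1-\epsilon^2})$ and $B_0=\operatorname{diag}(\epsilon^3,1)$. The search is monotone, so $\|x_k\|\le1$.

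We first describe one iteration. Suppose that in an orthonormal basis $u_k,v_k$,

$$B_k^{-1}=h_ku_ku_k^T+\beta_kv_kv_k^T,\qquad \pi_k:=u_k^Tx_k>0.$$

Put $\chi_k=\beta_k/(h_k\pi_k^2)$, and suppose that $h_k\ge4$ and $\chi_k\le1$. Since $\|d_k\|\ge h_k\pi_k$ and $a_k\le h_k\pi_k^2+\beta_k$,

$$\xi_k\le(1+\chi_k)\pi_k,\qquad \|d_k\|\ge2\xi_k.\tag{28}$$

A step along $d_k$ is accepted exactly when its length is at most $2(1-\sigma)\xi_k$. The unit step is therefore rejected, and $(1+\kappa)\xi_k<\|s_k\|\le2(1-\sigma)\xi_k$.

Let $u_{k+1}=d_k/\|d_k\|$, and let $v_{k+1}$ be a unit vector orthogonal to it. Then $\pi_{k+1}=\|s_k\|-\xi_k$, so

$$\kappa\xi_k\le\pi_{k+1}\le(1-2\sigma)\xi_k,\qquad p_k\le2\xi_k^2.\tag{29}$$

Here $y_k^*=(1+\bar C\|x_k\|^\mu)s_k$. The inverse BFGS formula shows that $B_{k+1}^{-1}$ is diagonal in the new basis, with

$$h_{k+1}^{-1}=\gamma_k^*(1+\bar C\|x_k\|^\mu),\qquad \beta_{k+1}=v_{k+1}^TB_k^{-1}v_{k+1}.$$

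Since $|u_k^Tv_{k+1}|=|v_k^Tu_{k+1}|\le\beta_k/(h_k\pi_k)$, we obtain

$$\beta_{k+1}\le(1+\chi_k)\beta_k,\qquad h_{k+1}^{-1}\le2(1+\bar C)\xi_k^2\,\phi(2\xi_k^2).\tag{30}$$

Next we choose $\epsilon$. Monotonicity of $\phi$ gives

$$S(\epsilon):=\sum_{j\ge0}\phi\big(8\epsilon^2(1-\sigma)^{2j}\big)\le\frac1{2|\ln(1-\sigma)|}\int_0^{8\epsilon^2/(1-\sigma)^2}\frac{\phi(u)}u\,du,$$

which tends to zero with $\epsilon$. Fix $\epsilon\le\sigma/8$ such that

$$\epsilon+4(1+\bar C)\kappa^{-2}S(\epsilon)\le\sigma,\qquad 32(1+\bar C)\epsilon^2\phi(8\epsilon^2)\le1.$$

We claim that for all $k$,

$$0<\pi_k\le(1-\sigma)^k\epsilon,\qquad h_k\ge4,\qquad \sum_{j\le k}\chi_j\le\sigma.$$

This holds for $k=0$, where $\pi_0=\chi_0=\epsilon$, $h_0=\epsilon^{-3}$ and $\beta_0=1$. Suppose it holds up to $k$. By (28) and (29),

$$0<\pi_{k+1}\le(1-2\sigma)(1+\sigma)\pi_k\le(1-\sigma)\pi_k.$$

For $j\le k$ we have $\xi_j\le2(1-\sigma)^j\epsilon$ and $\beta_{j+1}\le e^\sigma<2$. Hence (29) and (30) give $h_{k+1}\ge4$ and

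$$\chi_{j+1}\le4(1+\bar C)\kappa^{-2}\phi\big(8\epsilon^2(1-\sigma)^{2j}\big)\qquad(j\le k).$$

Summing these bounds completes the induction.

Finally, $\sum_k\|s_k\|\le4\sum_k\pi_k\le4\epsilon/\sigma\le1/2$. The iterates converge to a point of norm at least $1/2$, which is not stationary. $\square$

**Remark 3.** The shift, unlike the floor, cannot be removed from part 3 of Corollary 1. If $\bar C=0$, any scaling gives $d_{k+1}^Ty_k=0$ after an exact step. For any Wolfe constants, Diao [7, Theorem 1] constructs a smooth function on $\mathbb R^2$, bounded below and with Lipschitz gradient, on which every descent method with this conjugacy property fails. Started along $-g_0$ from a suitable point, it can take exact Wolfe steps with $\|g_k\|=1$ for all $k$.

## 5 Conclusions

For functions that are bounded below and have a Lipschitz gradient on the level set, the scaled modified BFGS method converges with any bounded sequence of positive floors. With floors at most a fixed multiple of the spectral scaling, Lipschitz continuity can be weakened to uniform continuity together with (13) under backtracking, and to uniform continuity alone under the Wolfe search. In the Wolfe case the geometric mean of the gradient norms also tends to zero. Proposition 1 shows that the lower bound (12) cannot be reduced by a squared logarithmic factor.

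The results for non-Lipschitz gradients do not cover a constant floor, and we do not claim that (13) is sharp. We also do not assert that $\|g_k\|\to0$ along the whole sequence. The bound $N(\zeta)$ is uniform in the floors but very large, so a floor may still matter for efficiency.
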